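# Policy Space Identification for Neural Agents That Try to Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a supervisor can find out which sensors an agent has when its policy is a neural network, it may not be optimal, and it may be concealing some of them. The supervisor knows neither the reward nor the dynamics, and configures the environment through small bonuses on observation–action pairs. We prove that an agent with a suitably stochastic policy, which improves at least as much as one gradient step, can be forced to move on average along any available direction that the supervisor specifies. This yields a polynomial-time reduction from exact sensor identification to behavioral cloning. The reduction covers networks of any depth with a fully connected first layer, provided that the sensors carry Gaussian noise and the played policies are smooth and react to at least one sensor. We show that adaptivity is necessary: bonuses chosen in advance require exponentially many configurations or demonstrations, even against an optimal agent. For near-optimal agents, we also recover the exact number of hidden units, in families where an extra steep unit can feed the output.

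## 1 Introduction

The behavior of a reinforcement learning agent reflects both what it wants and what it can represent. A driver who never reacts to the left mirror may lack that mirror, or may have no use for it on this road. Metelli, Manneschi, and Restelli (2019) formalized the task of telling these cases apart as *policy space identification*. They test which policy parameters are nonzero, and they modify a Configurable Markov Decision Process (Conf-MDP; Metelli, Mutti, and Restelli 2018) so that unused parameters become useful.

Their guarantees concern identifiable linear policies, and the power of their test depends on each controlled parameter already leaving a trace in the behavior. Neural policies are not identifiable. For them the authors propose a combinatorial rule with exponentially many tests, and leave its analysis open. They also assume that the agent plays an optimal policy. A network trained by gradient methods need not do so, and an agent under audit may prefer to look less capable than it is.

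In this paper, we show that the sensors of a neural agent can be identified without identifiability and without optimality. Our supervisor can add a bonus of size at most $\sigma$ that depends on the current observation and action. Policies must be stochastic in the sense of Assumption 2.1. We obtain four results.

1. **Forced motion (Theorem 3.1).** Suppose that the agent gains, on average, as much as one gradient step would. Then any available direction that the supervisor can estimate shows up in the agent's policy changes. The environment and the parametrization are arbitrary, and the agent may know the supervisor's algorithm.
2. **Sensors (Theorem 4.1).** Suppose also that the sensors have Gaussian noise, the first layer is fully connected, and the played policies are smooth and react to some sensor. Then polynomially many configurations and calls to behavioral cloning identify the sensors exactly.
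3. **Adaptivity (Theorem 4.2).** In that setting, every scheme that chooses its bonuses in advance has exponential cost.
4. **Hidden units (Theorem 5.1).** For a near-optimal agent with noisy sensors, the number of units is identified exactly within a known nested family, provided an extra steep unit can feed the output.

There are two obstacles. The agent can collect a bonus intended for one sensor by using correlated sensors. It can also collect it by steering toward different states. We control the second effect by rewarding the agent for repeating its own behavior. We remove the first by subtracting from the bonus whatever the agent has just done to collect it. An agent that keeps improving while hiding a sensor must then raise a bounded potential indefinitely.

Environment design has mostly been analyzed as a way to identify rewards (Amin and Singh 2016; Cao, Cohen, and Szpruch 2021; Villin et al. 2026), and small bonuses as a way to teach a policy (Zhang and Parkes 2008). These works take the agent's feasible policies as known. Concealed feasible sets are studied in mechanism design (Gan and Li 2026; Deng and Li 2026), and the elicitation of concealed abilities by training is studied empirically by Greenblatt et al. (2024). We know of no earlier guarantee for recovering the unused sensors of a neural learner.

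Several ingredients are classical. The reward for repetition is the quadratic score of Brier (1950), used as in the concave–convex procedure (Yuille and Rangarajan 2003). The random signs resemble those of Spall (1992). The correction of the bonus is online gradient descent against a moving comparator (Zinkevich 2003), with the agent in the role of the auditor in multicalibration (Hébert-Johnson et al. 2018).

Section 2 describes the setting, and Section 3 presents the configuration procedure. Sections 4 and 5 treat sensors and hidden units. All proofs are in Appendix A.

## 2 Preliminaries

**Environment and policies.** We consider a Markov decision process with an arbitrary measurable state space and discount factor $\gamma\in[0,1)$. Each state $s$ determines an observation $x\in\mathbb R^n$, whose coordinates are the *sensors*. The supervisor sees observations and actions only. We write $|\cdot|$ for the Euclidean norm and $\iota_j$ for the $j$-th basis vector. A single number $L\ge1$ bounds all regularity constants.

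**Assumption 2.1 (Stochastic policies).** There is a known statistic $\chi(a)\in\mathbb R^k$ with $|\chi|\le1$. Actions are drawn from a family $\{q_y\}_{y\in Y}$ such that
$$\mathbb E_{a\sim q_y}\chi(a)=y,\qquad \mathrm{KL}(q_y\|q_{y'})\le L^2|y-y'|^2 .$$

This holds for finitely many actions with probabilities at least $L^{-2}$, using the one-hot statistic. It also holds for Gaussian actions with identity covariance and mean in $[-B_0,B_0]^k$. There one takes $\chi(a)=k^{-1/2}\tanh(a/(B_0+1))$ coordinatewise, and $L=O(\sqrt k(B_0+1))$.

A *policy* is a measurable map $f:\mathbb R^n\to Y$, which plays $q_{f(x)}$. Its discounted state distribution is $d_f=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot)$. We write $\mathbb E_f$, $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the expectation, inner product and $L^2$ norm under $s\sim d_f$, $a\sim q_{f(x)}$. A *demonstration* is an independent pair $(x,a)$ from this law.

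**Configurations.** A configuration is a *bonus* $b(x,a)\in[-\sigma,\sigma]$, where $\sigma\le1$. Let $\theta$ collect the parameters that the agent controls. Its objective is
$$F_b(\theta)=F(\theta)+\mathbb E_{f_\theta}[b(x,a)].$$
The unknown function $F$ is the original return, together with any regularizer. We assume $|F|\le L$ at the played parameters.

A bonus can be realized in a Conf-MDP with a fixed reward. Let the episode end with probability $1-\gamma$ after each action. Let it end in a success or a failure state, worth $\pm1$, with probabilities $(1\pm b(x,a))/2$. Relative to $b=0$, the probability of each trajectory changes by a factor in $[1-\sigma,1+\sigma]$.

**Learning agents.** In round $t$ the agent holds $\theta_t$, receives $b_t$, and chooses $\theta_{t+1}$. Its choice may depend on everything except the supervisor's future random draws. We write $f_t=f_{\theta_t}$ and use the subscript $t$ for $f_t$. In Sections 3 and 4 the parameter set is open, each $F_b$ is differentiable, and a rate $\rho>0$ is fixed.

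**Definition 2.1 (Shortfall).** The shortfall in round $t$ is
$$\eta_t=\max\Big\{0,\ \rho\,|\nabla F_{b_t}(\theta_t)|^2-\big(F_{b_t}(\theta_{t+1})-F_{b_t}(\theta_t)\big)\Big\}.$$

If $\nabla F_b$ is $\beta$-Lipschitz and $\rho=1/(2\beta)$, then one or more gradient steps of size $1/\beta$ have zero shortfall. An $\eta$-optimal response then has shortfall at most $\eta$.

**Behavioral cloning.** An *$\varepsilon$-clone* of $f$ is a policy $\hat f$ with $\|\hat f-f\|_f\le\varepsilon$. We use any procedure that returns one with high probability. For example, suppose that a known finite set $\mathcal N$ contains an $(\varepsilon/2)$-clone. By Hoeffding's inequality, regressing $\chi(a)$ on $x$ by least squares over $\mathcal N$ succeeds with probability $1-\delta$ from $O(\varepsilon^{-4}\log(2|\mathcal N|/\delta))$ demonstrations. For networks with bounded weights and Lipschitz activations, this is polynomial in the number of weights.

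**Conventions.** The supervisor knows $L$ and a number $M\ge2$ that bounds
$$n,\quad k,\quad L,\quad 1/\rho,\quad 1/\sigma,\quad 1/(1-\gamma),\quad \log(1/\delta),$$
where $\delta$ is the allowed failure probability. The letter $K$ denotes a fixed power of $M$, which may change between occurrences. We write $A\lesssim B$ for $A\le KB$.

## 3 Configuring the Environment against a Learning Agent

Let $\kappa=\sigma/4$ and $0<\tau\le1$. Given a clone $\hat f$, a sign $\xi$, and a *probe* $u:\mathbb R^n\to\mathbb R^k$ with $|u|\le1$, we use the bonus
$$b(x,a)=\kappa\Big[\chi(a)\cdot\hat f(x)-\tfrac12|\hat f(x)|^2+\tau\xi\,u(x)\cdot\big(\chi(a)-\hat f(x)\big)\Big].\tag{1}$$
It satisfies $|b|\le\sigma$. Taking expectations gives
$$\frac{F_b(\theta)}{\kappa}=\Phi(\theta)-\tfrac12\|f_\theta-\hat f\|_{f_\theta}^2+\tau\xi\,\langle u,f_\theta-\hat f\rangle_{f_\theta},\qquad \Phi(\theta)=\frac{F(\theta)}\kappa+\tfrac12\|f_\theta\|_{f_\theta}^2 .\tag{2}$$
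The potential $\Phi$ is the same in every round, and $|\Phi|\lesssim1$ at the played parameters. The negative quadratic term absorbs the effect of a change in the state distribution.

**Lemma 3.1.** Under Assumption 2.1, there is a fixed power $K_0$ of $M$ with the following property. Let $\tau\le1/K_0$, $f=f_\theta$ and $f'=f_{\theta'}$, and let $\hat f$ be an $\varepsilon$-clone of $f$. Then
$$\frac{F_b(\theta')-F_b(\theta)}\kappa\le\Phi(\theta')-\Phi(\theta)+\tau\xi\langle u,f'-f\rangle_f-\frac{\|f'-f\|_f^2}{K_0}+\varepsilon^2 .$$

We next specify the motions that the supervisor may request.

**Definition 3.1 (Available direction).** A function $e:\mathbb R^n\to\mathbb R^k$ is *available* at $\theta$ if there is a parameter direction $w$ with $|w|\le L$ such that
$$e(x)=\tfrac{d}{dz}f_{\theta+zw}(x)\big|_{z=0},\qquad |f_{\theta+zw}(x)-f_\theta(x)|\le|z|\,G(x)$$
for all $x$ and all small $z$, where $\|G\|_{f_\theta}\le2L^2$.

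Algorithm 1 asks the agent to move by $\lambda e_t$ with a random sign, where $\lambda=c\tau$ for a small parameter $c$. It accumulates in the probe the difference between the request and the observed motion.

> **Algorithm 1 (Probing).**
>
> **Input:** parameters $c,\tau,\alpha,\varepsilon$, and a rule giving an estimate $\hat e_t$ of the requested direction.
>
> Set $T=\lceil\lambda^{-2}\rceil$ and $u_1=0$. Compute an $\varepsilon$-clone $\hat f_1$.
>
> For $t=1,\dots,T$:
> 1. Compute $\hat e_t$, then draw a uniform sign $\xi_t$.
> 2. Apply the bonus (1) with $(\hat f_t,u_t,\xi_t)$, and let the agent respond.
> 3. Compute an $\varepsilon$-clone $\hat f_{t+1}$.
> 4. Let $u_{t+1}$ be the pointwise projection onto the unit ball of
> $$u_t+\alpha\big(c\,\hat e_t-\xi_t(\hat f_{t+1}-\hat f_t)/\tau\big).$$

Write $\Delta_t=f_{t+1}-f_t$ and $\nu_t=\|\Delta_t\|_t$.

**Theorem 3.1 (Forced motion).** Under Assumption 2.1, there is an absolute constant $C_0$ such that the following holds for $\alpha=M^{-C_0}$, $\tau\le c\le\alpha$ and $\varepsilon\le\lambda^2$. Let each $e_t$ be available at $\theta_t$ and determined before $\xi_t$ is drawn. Outside an event of probability $e^{-3M}$, the three conditions

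- every $\hat f_t$ is an $\varepsilon$-clone,
- $\mathbb E_t|\hat e_t-e_t|\le c$ and $\|\hat e_t\|_t\le2L^2$ for every $t$,
- $\frac1T\sum_t\eta_t\le\lambda^2$

imply that $\frac1T\sum_t\nu_t^2\lesssim\lambda^2$ and that
$$\frac1T\sum_{t=1}^T\Big\langle v_t,\ e_t-\frac{\xi_t\Delta_t}{\lambda}\Big\rangle_t\ \lesssim\ c+\frac1{cT}\sum_{t=1}^T\mathbb E_t|v_{t+1}-v_t|.\tag{3}$$
Inequality (3) holds simultaneously for all sequences of functions $v_t$ of the state with $|v_t|\le1$.

Thus no slowly varying test can distinguish the agent's signed motion from the requested one. The tests $v_t$ appear only in the analysis. They may depend on the unknown dynamics and on hidden parts of the state.

As a first application, consider linear policies $f(x)=\ell(\Theta\phi(x))$, with known features $\phi$ and a known link $\ell$.

**Corollary 3.1.** Let $\ell$ be a diffeomorphism from an open convex set onto an open convex $Y$, with the first two derivatives of $\ell$ and $\ell^{-1}$ bounded by $L$. Assume $|\phi|\le L$ and $\mathbb E_t[\phi\phi^\top]\succeq I/L$ in every round. Run Algorithm 1 with $\alpha$ as above, $\tau=c$ a small enough fixed power of $1/M$, $\varepsilon=c^4$, and $\hat e_t=\phi_j\,\partial_l\ell(\ell^{-1}(\hat f_t))$.

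Suppose that the agent controls $\Theta_{lj}$. Then, outside an event of probability $e^{-3M}$, accurate clones and an average shortfall of at most $c^4$ imply $|\Theta_{lj}|\ge c^2/4$ in some round.

## 4 Identification of the Sensors

The behavior of a network does not determine its weights. We therefore need an available direction that can be computed from the behavior alone.

**Assumption 4.1 (Noisy sensors).** The state is $s=(s^\circ,Z)$ and the observation is $x=x^\circ(s^\circ)+\varsigma Z$, where $|x^\circ|_\infty\le L$ and $1/L\le\varsigma\le1$. At each step, $Z\in\mathbb R^n$ is a standard Gaussian vector independent of $s^\circ$ and of the past.

The supervisor does not observe $Z$. The next state may depend on it, so both measurement noise and process noise are covered.

**Assumption 4.2 (First layer).** The policy has the form $f_\theta(x)=\Gamma(Wx;\theta^\circ)$, where $\Gamma$ is unknown and $\theta^\circ$ collects the remaining parameters. The agent controls all entries of the columns of $W$ indexed by an unknown set $I^*$, and the other columns are zero. At every played parameter, the columns of $W$ have norm at most $L$, the policy $f$ is twice continuously differentiable in $x$, and
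$$|\partial_jf|\le L,\qquad|\partial_j^2f|\le L\quad\text{for all }j,\qquad\max_j\|\partial_jf\|_f\ge1/L .$$

The last condition says that the agent reacts to at least one sensor. Some condition of this kind is needed, since gradient ascent never changes the first layer of a tanh network whose weights and biases are all zero.

If $i\in I^*$, the agent can add $z$ times column $j$ to column $i$. This turns $f(x)$ into $f(x+zx_i\iota_j)$. Hence $x_i\,\partial_jf$ is available, whatever the rest of the network computes.

**Identification Rule 4.1 (Sensors).** Take $\alpha$ from Theorem 3.1 and set
$$c=M^{-C},\qquad\tau=c^3,\qquad\vartheta=c^{10},\qquad\varepsilon=c^{44},\qquad h=c^{11}/L .$$
For each $i=1,\dots,n$, run Algorithm 1 with the following directions.

1. Let $\hat\partial_jf_t(x)$ be the projection of $(\hat f_t(x+h\iota_j)-\hat f_t(x))/h$ onto the ball of radius $L$. For all $j$ and $t\le T+1$, estimate $\|\hat\partial_jf_t\|_t$ to within $\vartheta/2$ from fresh demonstrations. Call the estimate $a_{t,j}$.
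2. Keep $j_t=j_{t-1}$ if $a_{t,j_{t-1}}\ge1/(2L)$. Otherwise, and when $t=1$, let $j_t$ maximize $a_{t,j}$.
3. Use $\hat e_t=x_i\,\hat\partial_{j_t}f_t$.

Put $i$ in $\widehat I$ if $a_{t,i}>\vartheta$ at some time during the $i$-th run.

**Theorem 4.1.** Under Assumptions 2.1, 4.1 and 4.2, there is an absolute constant $C$ such that, with probability at least $1-\delta$:

- $\widehat I\subseteq I^*$;
- $\widehat I$ contains every $i\in I^*$ for which the average shortfall in the $i$-th run is at most $M^{-8C}$.

The rule uses $M^{O(1)}$ configurations and cloning calls, with accuracy $M^{-O(1)}$. Apart from cloning, it uses $M^{O(1)}$ demonstrations, arithmetic operations and evaluations of clones. Each bonus can be evaluated at the same cost.

In particular, $\widehat I=I^*$ with probability at least $1-\delta$ for an agent with zero shortfall. An agent that hides a sensor must fall behind a single gradient step by an inverse-polynomial amount per round.

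**Necessity of adaptivity.** A supervisor is *oblivious* if it chooses its list of bonuses, possibly at random, before seeing any demonstration. It may still allocate its demonstrations adaptively.

**Theorem 4.2.** Let $\sigma\le1/20$. For large $n$, there is a family of instances that satisfy Assumptions 2.1, 4.1 and 4.2 with $L=8$. In each of them the agent is exactly optimal, has zero shortfall for $\rho=1/2$, and can be cloned from polynomially many demonstrations. Every oblivious supervisor using at most $e^{n/100}$ bonuses and at most $e^{n/100}$ demonstrations misidentifies $I^*$ with probability at least $1/2-o(1)$ on some instance.

The proof uses the near-orthogonality of periodic ridge functions, as in Shamir (2018).

## 5 Identification of the Number of Hidden Units

A tanh unit with zero incoming weights, bias and outgoing weights has zero gradient under every bonus. A gradient learner can therefore hide a unit forever. We show that a near-optimal agent cannot, for the following families.

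**Assumption 5.1 (Nested networks).** The supervisor knows classes $\Pi_0\subseteq\dots\subseteq\Pi_{\bar m}$, where $\Pi_m=\{\ell\circ o:o\in\mathcal O_m\}$, and the agent's policy space is $\Pi_{m^*}$. Moreover:

1. *An extra unit can feed the output.* For some $B>0$, if $o\in\mathcal O_{m-1}$, $|z|\le1$ and $|y|\le L+3$, then $o+z\tanh(B(x_1-y))\,\iota_1\in\mathcal O_m$.
2. *The link is regular.* On the range of these networks, $\partial_1\ell_1\ge1/L$. The first two derivatives of $q_{\ell(o)}$ with respect to $o_1$ have total variation norm at most $L$.
3. *The classes have small covers.* For each $\varepsilon\le1$, a known set $\mathcal N_m\subseteq\Pi_m$ of size at most $(2/\varepsilon)^D$ contains an $\varepsilon$-clone of every policy in $\Pi_m$.
4. *The objective is a return.* $F(f)=\mathbb E_f[r(s,a)]$, with $r$ unknown and $|r|\le L$.

In this section $M$ also bounds $D$ and $\bar m$, but need not bound $B$. Sensor $1$ stands for any sensor known to be available.

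Gaussian policies with one hidden tanh layer and bounded weights satisfy items 1–3, provided the weight bounds allow the unit in item 1. So do deeper networks in which an added unit may read the input and feed the output. For these classes $D$ grows only logarithmically in $B$, so the requirement on $B$ below can be met with polynomial weights.

**Identification Rule 5.1 (Units).** Set
$$N=\lceil M^C\rceil,\qquad\tau=N^{-4},\qquad\varepsilon=N^{-12},\qquad T=N^4 .$$
Split $[-L-3,L+3]$ into $N$ equal cells. In each round, compute an $\varepsilon$-clone of the current policy and draw independent uniform signs $\zeta_1,\dots,\zeta_N$. Apply (1) with $\xi=1$ and the probe that equals $\zeta_l\iota_1$ when $x_1$ is in cell $l$, and zero elsewhere.

For all $m$ and $t\le T+1$, estimate $\min_{g\in\mathcal N_m}\|\hat f_t-g\|_t$ to within $\varepsilon$. Output the least $m$ whose estimates are all at most $3\varepsilon$.

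**Theorem 5.1.** Under Assumptions 2.1, 4.1 and 5.1, there is an absolute constant $C$ with the following property. If $B\ge N^2$ and every response is $N^{-12}$-optimal in $\Pi_{m^*}$, then the rule outputs $m^*$ with probability at least $1-\delta$. It uses $M^{O(1)}$ configurations and demonstrations.

The proof shows that every smaller network near the current policy can be improved by one more unit. Its covering argument is related to the smoothed analysis of low-rank programs by Bhojanapalli et al. (2018).

## 6 Discussion and Conclusions

Under our assumptions, the ability to imitate an agent is enough to determine which sensors it has. The supervisor does not need to recover the weights, know the reward, or rely on the agent's cooperation. It does need to adapt its configurations to the observed behavior.

The results have limits. We replace the combinatorial rule for sensors and for network size, but we do not analyze that rule or identify arbitrary masks on the weights. The bonus model does not cover a supervisor restricted to a few physical parameters. Cloning a network may be computationally hard, and Rule 5.1 is efficient only in configurations and demonstrations. Finally, our polynomial exponents are large and we report no experiments. Finding the right exponents is the main step toward a practical procedure.

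## A Proofs and Derivations

The powers $K$ below never depend on the constant $C$ of an identification rule, which is chosen last. Policies are bounded by $1$, so $\nu_t\le2$.

### A.1 Change of measure

Let $H(f,f')=\big(\int(\sqrt{d_f}-\sqrt{d_{f'}})^2\big)^{1/2}$ be the Hellinger distance between state distributions.

**Lemma A.1.** For all policies, $H=H(f,f')\lesssim\|f-f'\|_f$. For every bounded function $g$ of the state,
$$\|g\|_{f'}\le\|g\|_f+H\|g\|_\infty,\qquad|\mathbb E_fg-\mathbb E_{f'}g|\le H\big(2\|g\|_f+H\|g\|_\infty\big).$$

*Proof.* Convexity, data processing and the chain rule for relative entropy give
$$H^2\le\mathrm{KL}(d_f\|d_{f'})\le(1-\gamma)\sum_t\gamma^t\sum_{l<t}\mathbb E\,\mathrm{KL}(q_{f(x_l)}\|q_{f'(x_l)})\le\frac{L^2}{1-\gamma}\|f-f'\|_f^2,$$
where the trajectory follows $f$. The norm bound is the triangle inequality for $g\sqrt{d_{f'}}$ and $g\sqrt{d_f}$. Finally, Cauchy–Schwarz gives $|\mathbb E_fg-\mathbb E_{f'}g|\le H(\|g\|_f+\|g\|_{f'})$. ∎

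**Lemma A.2.** Let $f^z$ be a curve of policies through $f$, with pointwise derivative $e$ at $z=0$. Suppose that $|f^z-f|\le|z|G$ and $\|G\|_f\le2L^2$. Let $|u|\le1$ and let $\hat f$ be a policy. If $P(z)=\langle u,f^z-\hat f\rangle_{f^z}$ is differentiable at $0$, then
$$|P'(0)-\langle u,e\rangle_f|\lesssim\|f-\hat f\|_f .$$

*Proof.* Put $g_z=u\cdot(f^z-\hat f)$. By dominated convergence, $\mathbb E_fg_z$ has derivative $\langle u,e\rangle_f$ at $0$. Lemma A.1 gives $H(f,f^z)\lesssim|z|$, and then
$$|P(z)-\mathbb E_fg_z|\lesssim|z|\big(\|f-\hat f\|_f+|z|\big).$$
Divide by $|z|$ and let $z\to0$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Let $R=\|f'-\hat f\|_{f'}$. Since $\hat f$ is a policy, Lemma A.1 gives
$$H(f,f')\le H(f,\hat f)+H(f',\hat f)\lesssim\varepsilon+R .$$
Apply the other two bounds of that lemma, starting from $d_{f'}$, to $f'-\hat f$ and to $u\cdot(f'-\hat f)$. For a fixed power $K_1$ of $M$, we obtain
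$$\|f'-f\|_f^2\le K_1(R^2+\varepsilon^2),$$
$$\big|\langle u,f'-\hat f\rangle_{f'}-\langle u,f-\hat f\rangle_f-\langle u,f'-f\rangle_f\big|\le K_1(R^2+\varepsilon^2).$$
Take $K_0=4K_1$, so that $\tau K_1\le1/4$. By (2),
$$\frac{F_b(\theta')-F_b(\theta)}\kappa\le\Phi(\theta')-\Phi(\theta)+\tau\xi\langle u,f'-f\rangle_f-\tfrac14R^2+\tfrac34\varepsilon^2 .$$
Now substitute $R^2\ge\|f'-f\|_f^2/K_1-\varepsilon^2$. ∎

**Proof of Theorem 3.1.** Put
$$g_t=ce_t-\xi_t\Delta_t/\tau,\qquad\hat g_t=c\hat e_t-\xi_t(\hat f_{t+1}-\hat f_t)/\tau .$$

*Step 1: the agent must collect the probe.* Let $w_t$ be the parameter direction that produces $e_t$. By (2),
$$w_t\cdot\nabla F_{b_t}(\theta_t)=A_t+\kappa\tau\xi_tp_t,$$
where $A_t$ and $p_t$ are determined before $\xi_t$. Here $p_t$ is the derivative of the probe term. It exists because that term is proportional to the difference of the objectives for the two signs. By Lemma A.2, $|p_t|\lesssim1$ always, and $|p_t-\langle u_t,e_t\rangle_t|\lesssim\varepsilon$ when the clone is accurate.

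Before $\xi_t$ is drawn, choose a sign $\xi_t^*$ with $\xi_t^*A_tp_t\ge0$. Let $X_t$ be the indicator of $\xi_t=\xi_t^*$, so that $X_t$ has conditional mean $1/2$. By Azuma's inequality, outside an event of probability $e^{-3M}$,
$$\sum_t2X_tp_t\ge\sum_tp_t-K\sqrt T .\tag{4}$$
The rest of the proof is deterministic, given (4) and the three conditions of the theorem.

Let $\varrho=\rho\kappa/L^2$. Since $|w_t|\le L$, Definition 2.1 gives
$$\frac{F_{b_t}(\theta_{t+1})-F_{b_t}(\theta_t)+\eta_t}{\kappa\tau^2}\ \ge\ \varrho X_tp_t^2\ \ge\ 2cX_tp_t-\frac{c^2}\varrho .$$
Combine this with Lemma 3.1 and sum over $t$. The potential telescopes, and (4) yields
$$\sum_t\langle u_t,g_t\rangle_t+\frac1{K_0\tau^2}\sum_t\nu_t^2\ \lesssim\ Tc^2+c\sqrt T+Tc\varepsilon+\frac{1+T\varepsilon^2+\sum_t\eta_t}{\tau^2}\ \lesssim\ Tc^2 .\tag{5}$$
The last step uses $T\ge(c\tau)^{-2}$, $\varepsilon\le(c\tau)^2$ and the bound on the shortfall.

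*Step 2: the probe competes with every slow test.* By Lemma A.1,
$$\|\hat f_{t+1}-f_{t+1}\|_t\lesssim\varepsilon+\nu_t,\qquad\mathbb E_t|\hat f_{t+1}-f_{t+1}|\lesssim\varepsilon+\nu_t^2 .$$
Consequently
$$\|\hat g_t\|_t^2\lesssim c^2+\nu_t^2/\tau^2,\qquad\mathbb E_t|\hat g_t-g_t|\lesssim c^2+\nu_t^2/\tau .\tag{6}$$

Let $Q_t=\|u_t-v_t\|_t^2\le4$ and $\omega_t=\mathbb E_t|v_{t+1}-v_t|$. Projection onto the unit ball does not increase the distance to $v_t(s)$, so
$$\|u_{t+1}-v_t\|_t^2\le Q_t-2\alpha\langle v_t-u_t,\hat g_t\rangle_t+\alpha^2\|\hat g_t\|_t^2 .$$
Changing the test function and then the measure gives
$$Q_{t+1}\le\|u_{t+1}-v_t\|_t^2+4\omega_t+K\nu_t .$$
Sum these inequalities and use (6). For a power $K_2$ that does not depend on $\alpha$,
$$\sum_t\langle v_t-u_t,g_t\rangle_t\le K_2\Big[\frac{1+\sum_t\nu_t+\sum_t\omega_t}\alpha+\frac{\alpha+\tau}{\tau^2}\sum_t\nu_t^2+Tc^2\Big].\tag{7}$$

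*Step 3: conclusion.* Choose $C_0$ so that $\alpha\le1/(8K_0K_2)$. Then $K_2(\alpha+\tau)\le1/(4K_0)$. Moreover,
$$\frac{K_2\nu_t}\alpha\le\frac{\nu_t^2}{4K_0\tau^2}+\frac{K_0K_2^2\tau^2}{\alpha^2}.$$
Add (5) and (7), and use $\tau\le c$ and $1\le Tc^2$. We obtain
$$\sum_t\langle v_t,g_t\rangle_t+\frac1{2K_0\tau^2}\sum_t\nu_t^2\lesssim Tc^2+\sum_t\omega_t .$$
Taking $v_t=0$ bounds $\sum_t\nu_t^2$. Dividing by $cT$ proves (3). ∎

**Proof of Corollary 3.1.** The direction $e_t=\phi_j\,\partial_l\ell(\ell^{-1}(f_t))$ is available, and $\mathbb E_t|\hat e_t-e_t|\le K\varepsilon\le c$. Let $\Sigma_t=\mathbb E_t[\phi\phi^\top]$ and
$$v_t=(\Sigma_t^{-1}\phi)_j\,\nabla(\ell^{-1})_l(f_t).$$
Then $|v_t|\lesssim1$ and $\langle v_t,e_t\rangle_t=1$. Lemma A.1 gives $\|\Sigma_{t+1}-\Sigma_t\|\lesssim\nu_t$, so $\mathbb E_t|v_{t+1}-v_t|\lesssim\nu_t$. We also have
$$\Theta_{t+1}-\Theta_t=\mathbb E_t\big[(\ell^{-1}(f_{t+1})-\ell^{-1}(f_t))\,\phi^\top\big]\Sigma_t^{-1}.$$
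By Taylor's theorem, the $(l,j)$ entry differs from $\langle v_t,\Delta_t\rangle_t$ by at most $K\nu_t^2$. Applying (3) to $v_t/K$ gives
$$\frac1{\lambda T}\sum_t\xi_t(\Theta_{t+1}-\Theta_t)_{lj}\ge1-Kc\ge\frac12 .$$
Hence some step changes this entry by at least $\lambda/2$. At one end of that step, the entry has magnitude at least $\lambda/4=c^2/4$. ∎

### A.3 Proof of Theorem 4.1

Here $\lambda=c^4$. Choose the sample sizes so that all clones and norm estimates are accurate with probability at least $1-\delta/2$. For the norm estimates, $M^{O(1)}$ demonstrations suffice by Hoeffding's inequality. The exceptional events of Theorem 3.1, for the runs with $i\in I^*$, have total probability at most $ne^{-3M}\le\delta/2$. We work outside all these events.

*Step 1: estimating derivatives.* Shifting $x$ by $h\iota_j$ multiplies the law of $Z$ by a likelihood ratio whose second moment is $e^{h^2/\varsigma^2}\le e$. Since $|\hat f_t-f_t|\le2$, Cauchy–Schwarz gives
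$$\|(\hat f_t-f_t)(\cdot+h\iota_j)\|_t^2\le2\sqrt e\,\varepsilon .$$
By Taylor's theorem,
$$\|\hat\partial_jf_t-\partial_jf_t\|_t\lesssim\sqrt\varepsilon/h+h\lesssim c^{11}.$$
For large $C$ it follows that
$$\big|a_{t,j}-\|\partial_jf_t\|_t\big|\le\vartheta .\tag{8}$$
If $i\notin I^*$, then $\partial_if_t=0$, and so $i\notin\widehat I$.

Now let $i\in I^*$, and suppose that the average shortfall in its run is at most $c^8=\lambda^2$. Assume for contradiction that $i\notin\widehat I$. By (8), $\|\partial_if_t\|_t\le2\vartheta$ throughout the run.

The direction $e_t=x_i\partial_{j_t}f_t$ is available, with $G=L|x_i|$. Also $\|\hat e_t\|_t\le2L^2$ and $\mathbb E_t|\hat e_t-e_t|\le Kc^{11}\le c$. Thus Theorem 3.1 applies. We use the test
$$v_t=\operatorname{sign}(Z_i)\,\partial_{j_t}f_t/L .$$

*Step 2: the test varies slowly.* For functions of the state, interpret $\partial_j$ as $\varsigma^{-1}\partial/\partial Z_j$. Under every $d_f$, the vector $Z$ is standard Gaussian and independent of $s^\circ$. If $g$ is bounded and $|\partial_jg|,|\partial_j^2g|\le2L$, Gaussian integration by parts gives
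$$\|\partial_jg\|_f^2=\mathbb E_f\big[g\cdot(Z_j\partial_jg/\varsigma-\partial_j^2g)\big]\lesssim\|g\|_f .\tag{9}$$
Hence $\|\partial_j\Delta_t\|_t\lesssim\sqrt{\nu_t}$. By Lemma A.1, each number $\|\partial_jf_t\|_t$ then changes by at most $K\sqrt{\nu_t}$ in round $t$.

When an index $j$ is selected, this number is at least $1/L-2\vartheta$. When it is abandoned, the number is below $1/(2L)+\vartheta$. The total number of switches is therefore at most $K\sum_t\sqrt{\nu_t}$. By Jensen's inequality and Theorem 3.1,
$$\frac1T\sum_t\mathbb E_t|v_{t+1}-v_t|\lesssim\frac1T\sum_t\sqrt{\nu_t}\lesssim\sqrt\lambda=c^2 .$$
So the right side of (3) is at most $Kc$. The selection rule also ensures $\|\partial_{j_t}f_t\|_t\ge1/(4L)$, and hence $j_t\ne i$.

*Step 3: the test detects the request.* Let $\bar f_t$ be the average of $f_t$ over $Z_i$, with the rest of the state fixed. The Gaussian Poincaré inequality gives $\|f_t-\bar f_t\|_t\le\varsigma\|\partial_if_t\|_t\le2\vartheta$. By (9),
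$$\|\partial_{j_t}f_t-\partial_{j_t}\bar f_t\|_t\lesssim\sqrt\vartheta .$$
The function $\partial_{j_t}\bar f_t$ does not depend on $Z_i$, and the average of $\operatorname{sign}(Z_i)x_i$ over $Z_i$ is $\varsigma\,\mathbb E|Z_i|\ge1/(2L)$. Therefore
$$\langle v_t,e_t\rangle_t=\frac1L\,\mathbb E_t\big[\operatorname{sign}(Z_i)\,x_i\,|\partial_{j_t}f_t|^2\big]\ge\frac1{32L^4}-K\sqrt\vartheta .$$

*Step 4: the test does not detect the motion.* By symmetry of $Z_i$,
$$\big\langle\operatorname{sign}(Z_i)\,\partial_{j_t}\bar f_t,\ \bar f_{t+1}-\bar f_t\big\rangle_t=0 .$$
Lemma A.1 gives $\mathbb E_t|f_{t+1}-\bar f_{t+1}|\lesssim\vartheta+\nu_t^2$. Removing the bars thus yields $|\langle v_t,\Delta_t\rangle_t|\lesssim\sqrt\vartheta+\nu_t^2$.

Substituting Steps 2–4 in (3), we get
$$\frac1{32L^4}\le K\Big(c+\frac{\sqrt\vartheta}\lambda+\lambda\Big)\le3Kc .$$
This is false for large $C$, so $i\in\widehat I$.

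Finally, there are $n\lceil c^{-8}\rceil$ rounds. The value $u_t(x)$ is obtained by replaying its recursion at $x$, with $O(t)$ evaluations of clones. This gives the stated costs. ∎

### A.4 Proof of Theorem 4.2

*The instances.* Let $\gamma=0$, $x\sim\mathcal N(0,I_n)$, $a\in\{-1,1\}$ and $\chi(a)=a$. The policies are $f_w(x)=\frac12\cos(w\cdot x)$, and $I^*$ is either $\{1,\dots,n-1\}$ or $\{1,\dots,n\}$.

By Hoeffding's inequality and a union bound, for large $n$ there is a set $\mathcal W\subseteq\{-1,1\}^{n-1}\times\{0\}$ of size $\lfloor e^{n/20}\rfloor$ whose distinct elements have inner product at most $n/2$ in absolute value. Draw $w^*$ uniformly from $\mathcal W$, and let the reward be $a\cos(w^*\cdot x)$. Up to an additive constant,
$$F_b(w)=\tfrac14e^{-|w-w^*|^2/2}+\tfrac14e^{-|w+w^*|^2/2}+\tfrac12\mathbb E[\tilde b(x)\cos(w\cdot x)],$$
where $\tilde b=(b(\cdot,1)-b(\cdot,-1))/2$.

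Since $\frac14(1-e^{-1/2})>1/20\ge\sigma$, for large $n$ a maximizer exists in either policy space, and every maximizer is within distance $1$ of $\pm w^*$. As $f_w=f_{-w}$, we may take the sign to be positive.

The assumptions hold at these points with $L=8$. Indeed, all $|w_j|\le2$, some $|w_j|\ge1/2$, and $\mathbb E\sin^2(w\cdot x)\ge1/4$. Assumption 2.1 holds because both actions have probability at least $1/4$. The Hessian of $F_b$ has norm at most $1$, so an optimal agent has zero shortfall for $\rho=1/2$. A net of the ball of radius $\sqrt n+1$ gives cloning from polynomially many demonstrations.

*A fixed bonus rarely matters.* Define
$$E_b(w^*)=\max_{|w-w^*|\le1}\big|\mathbb E[\tilde b(x)\cos(w\cdot x)]\big| .$$
For each element of $\mathcal W$, choose a point attaining this maximum. Two such points satisfy $|w\pm w'|\ge\sqrt{n-2}-2$, so their cosines have inner product at most $e^{-n/3}$ for large $n$. The Gram matrix of these cosines therefore has norm at most $2$, which gives
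$$\sum_{w^*\in\mathcal W}E_b(w^*)^2\le2\sigma^2\le1 .$$
For any list of at most $e^{n/100}$ bonuses independent of $w^*$, it follows that
$$\mathbb E\max_bE_b(w^*)\le\big(e^{n/100}/|\mathcal W|\big)^{1/2}=O(e^{-n/50}).$$

*The two agents are indistinguishable.* Comparing a maximizer $w$ with $w^*$ gives
$$\tfrac14\big(1-e^{-|w-w^*|^2/2}\big)\le E_b(w^*)+e^{-n}.$$
Thus $|w-w^*|^2=O(E_b(w^*)+e^{-n})$. The relative entropy between demonstrations from $f_w$ and from $f_{w^*}$ is $O(|w-w^*|^2)$.

Compare either agent with a fictitious one that always plays $f_{w^*}$. By the chain rule, the relative entropy between the two transcripts, averaged over $w^*$ and the list, is $O(e^{n/100}e^{-n/50})=o(1)$. By Pinsker's inequality, the transcripts for the two choices of $I^*$ are within $o(1)$ in total variation. Their average error probabilities therefore sum to at least $1-o(1)$. ∎

### A.5 Proof of Theorem 5.1

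By item 3 of Assumption 5.1 and Hoeffding's inequality, $M^{O(1)}$ demonstrations make all clones and estimates accurate with probability at least $1-\delta/2$. On this event $m^*$ passes the test.

Suppose that some $m<m^*$ also passes. Then for every $t$ there is $g\in\mathcal N_m$ with
$$\|f_{t+1}-g\|_{t+1}\le5\varepsilon .\tag{10}$$

*Step 1: a round with little motion.* Near-optimality gives $F_{b_t}(f_{t+1})-F_{b_t}(f_t)\ge-\varepsilon$. Sum Lemma 3.1 over $t$, using $|\langle u_t,\Delta_t\rangle_t|\le2$. We get
$$\sum_t\nu_t^2\lesssim1+T(\tau+\varepsilon)\lesssim1 .$$
Hence $\nu_t\lesssim\sqrt\tau$ in some round. In that round, Lemma A.1 and (10) give
$$\|g-\hat f_t\|_g\le K_3\sqrt\tau\tag{11}$$
for a fixed power $K_3$.

*Step 2: every such network can be improved.* Fix a round $t$ and condition on the past before its signs are drawn. Fix $g\in\bigcup_{m<m^*}\mathcal N_m$ satisfying (11), and write $g=\ell\circ o$ with $o\in\mathcal O_{m^*-1}$.

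Let $y_0<\dots<y_N$ be the endpoints of the cells, and let $\psi_l=\tanh(B(x_1-y_l))$. The curve $\ell(o+z\psi_l\iota_1)$, $|z|\le1$, lies in $\Pi_{m^*}$. Along it, the first two derivatives of $F_b$ are bounded by $K$. To see this, note that the law of the first $j$ steps has derivatives of total variation at most $jL$ and $j^2L^2$, and sum with the geometric weights.

Let $S_l$ be the derivative of $F_{b_t}$ along this curve at $z=0$. By (2), Lemma A.2 and (11),
$$S_l=A_l+\kappa\tau\big(\mathbb E_g[(u_t)_1\,\partial_1\ell_1(o)\,\psi_l]+R_l\big),\qquad|R_l|\lesssim\sqrt\tau,$$
where $A_l$ does not depend on the signs.

Under $d_g$, the density of $x_1$ is at most $L$. Hence $(\psi_{l-1}-\psi_l)/2$ is within $K/B$ in $L^1$ of the indicator $\mathbf 1_l$ of cell $l$. Put $\mu_l=\mathbb E_g[\mathbf 1_l\,\partial_1\ell_1(o)]$. Then
$$\frac{S_{l-1}-S_l}2=\frac{A_{l-1}-A_l}2+\kappa\tau(\zeta_l\mu_l+R_l'),\qquad|R'_l|\lesssim N^{-2}.$$

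Call a cell *heavy* if its probability is at least $1/(2N)$. The cells have total probability at least $0.99$, and each has probability at most $K/N$. So at least $N/K$ cells are heavy, and each of them has $\mu_l\ge1/(2NL)$.

If $\zeta_l(A_{l-1}-A_l)\ge0$ for some heavy cell, then for large $C$,
$$\max_l|S_l|\ge\frac{\kappa\tau}{4NL}.\tag{12}$$
The signs are independent, so (12) fails with probability at most $2^{-N/K}$. For large $C$, a union bound over $t$ and $g$ leaves a failure probability of at most
$$T\,\bar m\,(2/\varepsilon)^D\,2^{-N/K}\le\delta/2 .$$

*Step 3: contradiction.* Apply (12) to the round and the network of Step 1. By the bound on the second derivative, some policy in $\Pi_{m^*}$ exceeds $F_{b_t}(g)$ by at least $N^{-10}/K$. On the other hand, (10), Lemma A.1 and Pinsker's inequality for the action distributions give
$$|F_{b_t}(g)-F_{b_t}(f_{t+1})|\lesssim\varepsilon=N^{-12}.$$
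For large $C$, the response $f_{t+1}$ is therefore not $N^{-12}$-optimal. This contradiction shows that no $m<m^*$ passes the test. ∎
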